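\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{lem}{Lemma}

\title{The minimax rate of learning from a privileged ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a privileged ordering of the training examples can speed up binary classification.
Suppose a space of level VC-dimension $V$ contains a hypothesis with risk at most $\tau$ and ordinal loss at most $d\le\tau$.
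We show that the minimax excess risk from $n$ examples, at confidence $1-\delta$, is of order
\[
\min\Big\{d,\sqrt{\tfrac{dV\log(e\tau/d)}{n}}\Big\}+\sqrt{\tfrac{\tau\log(1/\delta)}{n}}+\tfrac{V+\log(1/\delta)}{n}.
\]
One learner attains this rate without knowing $d$ or $\tau$ and without a constraint on class balance.
The endpoint $d=\tau$ is the recently established optimal rate of agnostic PAC learning.
We also sharpen Vacek's risk bound for order-constrained empirical risk minimization, removing its $n^{-3/4}$ term and its dependence on the balance weight.
\end{abstract}

\section{Introduction}

In Learning Using Privileged Information (LUPI) \cite{VV}, training examples carry annotations that will be missing at prediction time.
Vacek \cite{Vacek} took the annotation to be an ordering of the examples.
His learner minimizes empirical risk among hypotheses that fit the ordering up to loss $d$ and whose errors in the two classes are in a prescribed ratio $w$.
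Put $\Gamma=(V\log n+\log(3/\delta))/n$.
His main theorem bounds the excess risk over this constrained space, for every $0<\phi\le1$, by a constant times
\begin{equation}\label{eq:old}
\frac{\Gamma}{\phi}+\phi d+\phi\max(w,1/w)\sqrt{\Gamma}.
\end{equation}
At best this is of order $\sqrt{d\Gamma}+\Gamma^{3/4}$.

\emph{What is an ordering really worth?}
The bound (\ref{eq:old}) does not settle this.
It stops at $n^{-3/4}$ even for a perfect ordering, and the constraints may exclude the best hypothesis.
It can also be worse than ignoring the ordering.
Mathiasen, Qian and Zhivotovskiy \cite{MQZ} proved that, when the best risk is $\tau$, labels alone give excess risk of the optimal order
\begin{equation}\label{eq:mqz}
\sqrt{\frac{\tau(V+\log(1/\delta))}{n}}+\frac{V+\log(1/\delta)}{n}.
\end{equation}

This paper answers the question up to universal constants.
Theorem~\ref{thm:erm} keeps Vacek's learner and deletes the last term of (\ref{eq:old}).
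Theorem~\ref{thm:main}, the main result, drops both constraints and competes with every hypothesis, at a rate set by how well that hypothesis fits the ordering.
It replaces the product $\tau V$ in (\ref{eq:mqz}) by $dV\log(e\tau/d)$, which is never larger for $d\le\tau$.
Theorem~\ref{thm:lower} shows that every term of the new rate is needed, including the logarithm.

\section{How much of the order matters?}

A distribution $P$ generates a feature $X\in\Xs$, a label $Y\in\{0,1\}$ and a privileged value $Z\in\R$.
We assume that $Z$ has no atoms, which can be arranged by breaking ties at random.\footnote{Some convention on ties is also needed for (\ref{eq:old}), since a constant $Z$ gives every hypothesis ordinal loss zero. We make the customary measurability assumptions throughout.}
Let $\Hs$ be a space of real functions on $\Xs$.
Its classifiers are
\[
f_{h,s}=\one\{h>s\},\qquad \Fs=\{f_{h,s}:h\in\Hs,\ s\in[-\infty,\infty]\}.
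\]
The level VC-dimension of $\Hs$ is the VC-dimension of $\Fs$. We assume it is at most $V$, where $V\ge1$.
Write $e_y(f)=P(Y=y,f\ne y)$ for the error in class $y$ and $L(f)=e_0(f)+e_1(f)$ for the risk.
A subscript $n$ means that $P$ is replaced by the empirical measure $P_n$ of $n$ independent examples.
The letters $C,c$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$.
For $0<\delta<1$ we abbreviate
\[
\ell=\log\frac e\delta,\qquad \kappa=\frac{V+\ell}{n},\qquad \Lambda(\tau)=\frac{V\log(en\tau/V)+\ell}{n}.
\]

\begin{df}
The global and within-class ordinal losses are
\begin{align*}
L^{iso}(h)&=\sup_t\inf_s P\big(f_{h,s}(X)\ne\one\{Z>t\}\big),\\
L^{cl}(h)&=\max_y\sup_t\inf_s P\big(Y=y,\ f_{h,s}(X)\ne\one\{Z>t\}\big).
\end{align*}
\end{df}
The first is the loss of \cite{Vacek}, since an increasing transformation of $h$ only moves its threshold.
The second allows a separate ordering in each class, and $L^{cl}\le L^{iso}$.

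\subsection{Distance to a cut}

Both losses examine every threshold. Our main bound needs only the one at which the classifier decides.

\begin{df}
A \textbf{cut} is a labeling $T=\one\{Z>t_Y\}$, where $t_0,t_1\in[-\infty,\infty]$.
The cut distance of a classifier is $\rho(f)=\inf_T P(f(X)\ne T)$.
\end{df}
A cut can be evaluated on training examples only. We define $e_y(T)$ and $L(T)$ as for classifiers.
Within a class the cuts are nested, so
\begin{equation}\label{eq:nested}
P(Y=y,\ T\ne T')=|e_y(T)-e_y(T')|.
\end{equation}

\begin{lem}\label{lem:cut}
For $f=f_{h,s}$ there is a cut $T$ with $e_y(T)=e_y(f)$ and $P(Y=y,f\ne T)\le2L^{cl}(h)$ for both $y$.
Almost surely the same holds under $P_n$ for all $h$ and $s$. Moreover,
\[
\rho(f)\le\min\{4L^{cl}(h),\,L(f)\}.
\]
\end{lem}
To see this, work within class $y$ and choose $t_y$ so that $\{Z>t_y\}$ and $\{h>s\}$ have equal mass.
This is possible under $P$ because $Z$ has no atoms, and under $P_n$ because the $Z_i$ are distinct.
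Suppose $\{h>s'\}$ differs from $\{Z>t_y\}$ on mass $a$.
Then its mass is within $a$ of that of $\{h>s\}$, and these two sets are nested, so they differ on mass at most $a$.
The triangle inequality and an infimum over $s'$ give the first claim.
Finally, $\rho(f)\le L(f)$ because $Y$ is itself a cut.

\section{Assembling the bounds}

We begin in the setting of (\ref{eq:old}). The constrained space of \cite{Vacek} is
\[
\hat\Fs_{d,w}=\{f_{h,s}:\ L_n^{iso}(h)\le d,\ e_{0,n}(f_{h,s})=w\,e_{1,n}(f_{h,s})\}.
\]

\begin{thm}\label{thm:erm}
Let $n\ge V$ and $0\le d\le1$.
With probability at least $1-\delta$, the following holds for all $w>0$ such that $\hat\Fs_{d,w}$ is nonempty.
If $\hat f$ minimizes $L_n$ and $f'$ minimizes $L$ over $\hat\Fs_{d,w}$, then
\[
\max\big(L(\hat f)-L(f'),\ L_n(f')-L_n(\hat f)\big)
\lesssim\sqrt{\frac{d\,(V\log(e/d)+\ell)}{n}}+\frac{V\log(en/V)+\ell}{n}.
\]
The same is true with $L_n^{cl}$ in place of $L_n^{iso}$.
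\end{thm}
Here and below, expressions at zero are read by continuity.
The bound is at most a constant times $\Gamma/\phi+\phi d$ for every $\phi\le1$.
For a perfectly fitted ordering it decreases like $(\log n)/n$.
The gain comes from establishing the variance condition on the sample, where the constraints hold exactly.

Without constraints, the rate is described by the following function of $0\le r\le\tau$:
\[
\Psi(r,\tau)=\min\left\{r,\sqrt{\frac{rV\log(e\tau/r)}{n}}\right\}+\sqrt{\frac{\tau\ell}{n}}+\frac{V+\ell}{n}.
\]

\begin{thm}[Main theorem]\label{thm:main}
There is a learner which is given $\Hs$, $\delta$, the pairs $(X_i,Y_i)$ and the ranks of the $Z_i$, and whose output $\hat f:\Xs\to\{0,1\}$ satisfies, for every $P$, with probability at least $1-\delta$,
\[
L(\hat f)\le\inf_{f\in\Fs}\Big\{L(f)+C\,\Psi\big(\rho(f),L(f)\big)\Big\}.
\]
In particular, every $f=f_{h,s}$ with $L(f)\le\tau$ and $L^{iso}(h)\le d$ (or only $L^{cl}(h)\le d$) satisfies
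\[
L(\hat f)-L(f)\lesssim\Psi\big(\min(d,\tau),\tau\big).
\]
\end{thm}
The second statement follows from the first and Lemma~\ref{lem:cut}, because $\Psi$ is nondecreasing in both arguments and $\Psi(r,\tau)/r$ is nonincreasing in $r$.

Since $\Psi(\tau,\tau)$ is of the order (\ref{eq:mqz}), a useless or misleading ordering costs at most a constant factor in that guarantee.
A good ordering removes the dimension from the slow term.
For example, take constant risk and confidence, and a target excess risk $\epsilon$.
Labels alone require order $V/\epsilon^2$ examples.
If $d$ is below a small constant times $\epsilon$, then order $V/\epsilon+1/\epsilon^2$ ordered examples suffice.
The term $\sqrt{\tau\ell/n}$ is the price of locating the cut.
It is absent from Theorem~\ref{thm:erm}, where the comparison is only with balanced classifiers.
Both theorems are proved in the appendix.

\section{The learner}\label{sec:learner}

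The learner guesses a cut, imitates it with a classifier, and corrects that classifier using the labels.
We describe it with eleven independent blocks of $n$ examples each. The appendix rescales to $n$ examples in total.
Each numbered step uses fresh data, which all calls within that step share.
Constants are fixed in order of appearance, each large enough in terms of the earlier ones.

We use two subroutines.
\textsc{Fit} is the learner of Asilis, H{\o}gsgaard and Velegkas \cite[Theorem 1.1]{AHV}.
For a class of VC-dimension at most $V$ with best risk $L^*$, it returns with probability $1-\delta$ a classifier of risk at most $2.1L^*+C(\sqrt{L^*\kappa}+\kappa)$.
We need only that this is at most $C(L^*+\kappa)$.

$\textsc{Cover}(E)$ takes an event $E$ determined by one example, a class of sets $\As$, and a number $\tau$.
It retains the first $\lceil n\tau\rceil$ examples in $E$, or all of them if there are fewer.
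It then lists one member of $\As$ for each trace of $\As$ on the retained features.

\subsection{Correcting a classifier}

The procedure $\textsc{Correct}(g,r,\tau)$ takes a classifier $g$ and numbers $\kappa\le r\le\tau$. Put
\[
K=V\log(e\tau/r)+\ell,\qquad \eps=\sqrt{rK/n},\qquad q=r/\eps .
\]
For $B\subseteq\Xs$, let $g\oplus B$ be $g$ with its predictions reversed on $B$. Write $P(B)=P(X\in B)$ and
\[
\mu(B)=P(X\in B,\ g(X)\ne Y),\qquad G(B)=2\mu(B)-P(B).
\]
Then $L(g\oplus B)=L(g)-G(B)$, so we seek a set of large gain $G$.
The class $\As=\{\{f\ne g\}:f\in\Fs\}$ has VC-dimension at most $V$.
If $q\le1$, return two copies of $g$. Otherwise proceed as follows.
\begin{enumerate}
\item[C1.] Let $\As_1=\textsc{Cover}(\{g(X)\ne Y\})$.
\item[C2.] For each $A\in\As_1$, transform the examples independently.
An example with $X\in A$ and $g(X)\ne Y$ becomes $(X,1)$.
Any other becomes $(X,0)$ with probability $1/q$ and $(\bot,0)$ otherwise, where $\bot$ is a new point lying in no member of $\As$.
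Run \textsc{Fit} with the class $\As$, and let $R_A\subseteq\Xs$ be the set on which it predicts $1$.
\item[C3.] Form all pairs $(A,B)$ with $A\in\As_1$ and $B=A'\cap R_A$, where $A'\in\textsc{Cover}(\{X\in R_A\})$.
\item[C4.] Let $\Bs$ consist of the sets $B$ from pairs with $P_n(B)\le Cr$ and $\mu_n(A\sd B)\le C\eps$. If there are none, put $\Bs=\{\emptyset\}$.
\item[C5.] Let $\hat B_1$ maximize $G_n$ over $\Bs$, and let $\hat B_2$ maximize it over $\Bs_2=\{B\cap B':B,B'\in\Bs\}$.
Return $g\oplus\hat B_1$ and $g\oplus\hat B_2$.
\end{enumerate}

\begin{lem}\label{lem:correct}
Suppose $L(g)\le\tau$, and fix $f\in\Fs$ with $P(f\ne g)\le r$.
With probability at least $1-C\delta$, one of the two outputs $\hat g$ of $\textsc{Correct}(g,r,\tau)$ satisfies
\[
P(\hat g\ne g)\lesssim r,\qquad L(\hat g)-L(f)\lesssim\min(r,\eps).
\]
\end{lem}
This lemma is the core of the argument.
Uniform convergence over $\As$ would give $\log(e/r)$ where we need $\log(e\tau/r)$.
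The smaller logarithm is the entropy of $\As$ under $\mu$, whose total mass is at most $\tau$.
Step C5 lets us use that entropy.
Either some intersection gains much more than any single set, in which case a rough estimate finds a good one, or distances between nearly optimal sets are controlled by $\mu$.
Steps C1--C4 make the list short enough to handle the finest scales.

\subsection{Model selection}

The full learner searches over cuts and scales.
\begin{enumerate}
\item[M1.] Run \textsc{Fit} on $(X,Y)$ with the class $\Fs$ to get $g_0$.
\item[M2.] Put $\hat\tau=C(L_n(g_0)+\kappa)$ and $r_0=\max\{\sqrt{\hat\tau\ell/n},\kappa\}$.
The \emph{scales} are the numbers $r=2^{-j}\hat\tau\ge r_0$, for integers $j\ge0$.
\item[M3.] For each scale $r$, take the first $m=\lceil\ell/r\rceil\le n$ examples.
Let $\Ts_r$ contain one cut for each labeling of them by a cut that makes at most $Cm\hat\tau$ mistakes.
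Choose its thresholds among the observed $Z_i$ and $\pm\infty$, so that only ranks are needed.
\item[M4.] For each $r$ and $T\in\Ts_r$, run \textsc{Fit} on $(X,T)$ with the class $\Fs$ to get $g_T$.
\item[M5.] Run $\textsc{Correct}(g_T,C_1r,C_1\hat\tau)$. Each output $\hat g$ gives a \emph{candidate} $(\hat g,T,r)$.
\item[M6.] Keep the candidates with $P_n(\hat g\ne T)\le Cr$ and $L_n(T)\le C\hat\tau$.
\item[M7.] Return a minimizer of $L_n$ among $g_0$ and the classifiers kept.
\end{enumerate}

\section{Optimality}

We now compare both upper bounds with what any learner can achieve.
The learner may be randomized, may see the values $Z_i$, may know $d$ and $\tau$, and may return any classifier.

\begin{thm}\label{thm:lower}
For every $V\ge2$ there is a space $\Hs$ of level VC-dimension at most $V$ such that, for all $n\ge V$ and every learner $\hat f$, the following hold.
\begin{enumerate}
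\item[(i)] Let $0\le d\le\tau\le1$ and $0<\delta\le1/10$.
There are a distribution $P$ and a Bayes classifier $f=f_{h,s}\in\Fs$, with $L^{iso}(h)\le d$ and $L(f)\le\tau$, such that with probability greater than $\delta$,
\[
L(\hat f)-L(f)\ge c\min\{1,\Psi(d,\tau)\}.
\]
\item[(ii)] Let $CV\log(en/V)/n\le d\le1/4$.
There is a distribution $P$ such that, with probability greater than $1/10$, some $f\in\hat\Fs_{d,1}$ satisfies
\[
L(\hat f)-L(f)\ge c\sqrt{dV\log(e/d)/n}.
\]
\end{enumerate}
\end{thm}

\subsection{Conclusions}

By Theorems~\ref{thm:main} and \ref{thm:lower}(i), the minimax excess risk over spaces of level VC-dimension $V$ is of order $\min\{1,\Psi(\min(d,\tau),\tau)\}$, jointly in $n,V,d,\tau$ and $\delta$.
The upper bound needs only within-class orderings and the lower bound supplies a global one, so the two kinds have the same worst-case value.
By part (ii), Theorem~\ref{thm:erm} is also optimal at fixed confidence in the stated range of $d$.

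These results concern sample size only, and we make no claim of computational efficiency.
The learner of Theorem~\ref{thm:main} uses $\delta$ and internal randomness, and its output may lie outside $\Fs$.
The last feature cannot be avoided.
When $Z$ is independent of $(X,Y)$, learners confined to $\Fs$ cannot in general attain even (\ref{eq:mqz}) \cite[Theorem 2]{HLZ}.

\section{Previous work}

Vapnik and Vashist \cite{VV} introduced LUPI.
Pechyony and Vapnik \cite{PV} gave conditions on a correcting space under which privileged risk minimization converges quickly, and Sharoni and Sabato \cite{SS} studied the capacity limits of that method.
Training a student on a teacher's outputs, as in step M4, is the distillation view of Lopez-Paz \emph{et al.} \cite{LBSV}.
Xu \emph{et al.} \cite{Xu} use noisy comparisons to save label queries in active learning.

Vacek \cite{Vacek} is the source of the model, the ordinal loss and the within-class variant.
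The observation that order and balance together give a variance condition is also his.
Theorem~\ref{thm:erm} applies that observation to the empirical measure and combines it with an inequality of Li, Long and Srinivasan \cite{LLS}.

The closest techniques come from agnostic learning without privileged information.
Hanneke, Larsen and Zhivotovskiy \cite{HLZ} obtained (\ref{eq:mqz}) up to a factor $\log^5(n/V)$ in the second term.
They argue that nearly optimal classifiers either are close or have a disagreement that can be exploited, and they point to a related argument in \cite{BZ}.
Step C5 is a dichotomy of this kind. It differs in using a single intersection and in concluding with an entropy bound under $\mu$.
Building a finite list by running a learner on every possible labeling is an idea used by Hopkins \emph{et al.} \cite{HKLM}.
Asilis \emph{et al.} \cite{AHV} proved the constant-factor guarantee that we use.
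Mathiasen \emph{et al.} \cite{MQZ} proved (\ref{eq:mqz}) by orienting the Boolean cube, with a deterministic learner that does not need $\delta$.
Theorem~\ref{thm:main} contains their rate and does not use their theorem.
Sparse classes like the one in our lower bound are standard hard examples \cite{MN,HLZ}.

\section{Appendix}

We use four standard facts. In the last three, the class has VC-dimension at most $V$.
\begin{enumerate}
\item[(F1)] (Bernstein's inequality and a union bound.)
Given $N$ fixed functions bounded by $2$ in absolute value, put $u=(\log N+\ell)/n$.
With probability $1-\delta$, each satisfies $|P_n\varphi-P\varphi|\lesssim\sqrt{uP|\varphi|}+u$.
For events this gives $P_n(E)\le2P(E)+Cu$ and $P(E)\le2P_n(E)+Cu$.
\item[(F2)] \cite{Haussler}
Let $\mu$ be a measure of total mass at most $\tau$, and let $0<x\le\tau$.
If $N$ sets of the class have pairwise distances $\mu(A\sd A')\ge x$, then $\log N\lesssim V\log(e\tau/x)$.
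\item[(F3)] \cite{BEHW}
Fix a set $A^*$ of the class and draw $k$ points from a distribution $Q$.
With probability $1-\delta$, every $A$ of the class that agrees with $A^*$ on them has $Q(A\sd A^*)\lesssim(\log\Pi(2k)+\ell)/k$.
Here $\Pi$ is the growth function, and $\Pi(j)\le(ej/V)^V$ for $j\ge V$.
\item[(F4)] \cite{LLS}
Let $0<p\le1$ and $0<\alpha<1$ satisfy $n\alpha^2p\ge C(V\log(e/p)+\ell)$.
With probability $1-\delta$, every event of the class has $|P_n(E)-P(E)|\le\alpha(p+P(E)+P_n(E))$.
\end{enumerate}

\subsection{The constrained minimizer}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Let $f_1,f_2\in\hat\Fs_{d,w}$, with either ordinal loss.
Lemma~\ref{lem:cut} and (\ref{eq:nested}), applied to $P_n$, give
\[
P_n(Y=y,\ f_1\ne f_2)\le|e_{y,n}(f_1)-e_{y,n}(f_2)|+4d .
\]
By balance, the differences for $y=0$ and $y=1$ have the same sign. Hence
\begin{equation}\label{eq:var}
P_n(f_1\ne f_2)\le|L_n(f_1)-L_n(f_2)|+8d.
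\end{equation}

Put $p=\max\{d,C_0\Lambda(1)\}$. If $p>1$ the theorem is trivial, so assume $p\le1$.
The events $\{f_1\ne Y,\ f_2=Y\}$, with $f_1,f_2\in\Fs$, form a class of VC-dimension at most $CV$.
Apply (F4) to it with
\[
\alpha=C\sqrt{(V\log(e/p)+\ell)/(np)}.
\]
Since $p\ge V/n$, we have $\alpha\le C/\sqrt{C_0}\le1/6$ for large $C_0$.
Rearranging (F4) then gives $|P_n(E)-P(E)|\le3\alpha(p+P_n(E))$ for all these events. This statement does not involve $w$.

Let $a=L(\hat f)-L(f')\ge0$ and $b=L_n(f')-L_n(\hat f)\ge0$.
Use the two events on which exactly one of $\hat f,f'$ errs, and then (\ref{eq:var}):
\[
a+b\le3\alpha\big(2p+P_n(\hat f\ne f')\big)\le30\alpha p+b/2 .
\]
So $a+b\le60\alpha p$.
If $p=d$, this is of the order of the first term in the theorem. Otherwise it is at most $10C_0\Lambda(1)$.
\end{proof}

\subsection{The correction step}

We first record what \textsc{Cover} achieves, together with a form of the usual chaining bound.

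\begin{lem}\label{lem:cover}
Let $\As$ have VC-dimension at most $V$ and let $\tau\ge\kappa$. Then $\log|\textsc{Cover}(E)|\lesssim n\Lambda(\tau)$ always.
If $P(E)\lesssim\tau$ and $A^*\in\As$ is fixed, then with probability $1-2\delta$ some listed $A$ has
$P(E\cap\{X\in A\sd A^*\})\lesssim\Lambda(\tau)$.
\end{lem}
\begin{proof}
The list has at most $\Pi(\lceil n\tau\rceil)$ members.
The second claim is trivial if $nP(E)<8\ell$.
Otherwise, by Chernoff's bound, at least $nP(E)/2$ examples fall in $E$ with probability $1-\delta$.
The number $k$ retained then satisfies $nP(E)\lesssim k\le\lceil n\tau\rceil$.
Given $k$, the retained examples are independent with law $P(\cdot\mid E)$.
Apply (F3) to the listed set with the same trace as $A^*$, and multiply by $P(E)$.
\end{proof}

\begin{lem}\label{lem:chain}
Let $\ell\le K\le nr$. Let $\Phi$ be a finite set of $[-1,1]$-valued functions with $P|\varphi|\lesssim r$ and $\log|\Phi|\lesssim K\log(enr/K)$.
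Suppose that for each $0<x\le r$ it has an $x$-net in $L_1(P)$, made of $[-1,1]$-valued functions, of log-cardinality $\lesssim K\log(er/x)$.
Then with probability $1-\delta$,
\[
\max_{\varphi\in\Phi}|P_n\varphi-P\varphi|\lesssim\sqrt{rK/n}.
\]
\end{lem}
\begin{proof}
Let $x_j=2^{-j}r$ and $J=\lfloor\log_2(nr/K)\rfloor$.
For $0\le j\le J$, let $\pi_j\varphi$ be a nearest point of the $x_j$-net. Put $\pi_{-1}\varphi=0$ and $\pi_{J+1}\varphi=\varphi$.
For $0\le j\le J+1$, the increments $\pi_j\varphi-\pi_{j-1}\varphi$ have $L_1$ norm $\lesssim x_j$, and the logarithm of their number is $\lesssim K(j+1)$.
Apply (F1) at level $j$ with failure probability $2^{-j-1}\delta$.
Since $K/n\le2x_j$, the total deviation is at most a constant times
\[
\sum_{j=0}^{J+1}\left(\sqrt{\frac{x_jK(j+1)}{n}}+\frac{K(j+1)}{n}\right)\lesssim\sqrt{\frac{rK}{n}}\sum_{j\ge0}(j+1)2^{-j/2}.\qedhere
\]
\end{proof}

In the next two proofs, each step is analyzed conditionally on the earlier blocks and on the success of the earlier steps.
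Each step fails with probability at most $C\delta$.

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
If $q\le1$, then $L(g)-L(f)\le r=\min(r,\eps)$.
So let $q>1$, and put $\lambda=\log(eq)\le q$.
From $q^2=nr/K$ and $K/n=\eps/q$ we get
\begin{equation}\label{eq:sizes}
n\Lambda(\tau)=K+2V\log q+V\log(K/V)\le2K\lambda,\qquad K\lambda/n\le\eps<r.
\end{equation}
Let $A^*=\{f\ne g\}$, so that $P(A^*)\le r$ and $f=g\oplus A^*$.

\emph{The list contains a good set.}
By Lemma~\ref{lem:cover} and (\ref{eq:sizes}), some $A_1\in\As_1$ has $\mu(A_1\sd A^*)\lesssim\eps$.
Fix it, and write $R=R_{A_1}$.
Under the distribution built from $A_1$ in C2, the risk of a set $D\subseteq\Xs$ is
\[
\mu(A_1\setminus D)+\big(P(D)-\mu(A_1\cap D)\big)/q,
\]
and predicting $1$ at $\bot$ can only add to it.
For $D=A^*$ this risk is at most $\mu(A_1\setminus A^*)+r/q\lesssim\eps$.
Since $\kappa\le\eps$, \textsc{Fit} makes it $\lesssim\eps$ for $D=R$ as well. Both summands are nonnegative, so
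\[
\mu(A^*\setminus R)\lesssim\eps,\qquad P(R)\le\mu(A_1)+Cq\eps\lesssim r.
\]
In particular $P(R)\lesssim\tau$.
By Lemma~\ref{lem:cover} again, C3 forms a pair $(A_1,B^*)$ with $B^*\subseteq R$ and $P(B^*\sd(A^*\cap R))\lesssim\eps$.
Using $G(A^*\setminus R)\le\mu(A^*\setminus R)$, we obtain
\begin{equation}\label{eq:good}
G(B^*)\ge G(A^*)-C\eps,\qquad P(B^*)\lesssim r,\qquad \mu(A_1\sd B^*)\lesssim\eps.
\end{equation}

The logarithm of the number of pairs is $\lesssim K\lambda\le n\eps$.
So (F1) shows that C4 keeps $B^*$, and that
\begin{equation}\label{eq:kept}
\text{each }B\in\Bs\text{ has }P(B)\lesssim r\text{ and }\mu(A\sd B)\le C_2\eps\text{ for some }A\in\As .
\end{equation}
Thus both outputs are within $Cr$ of $g$.
Let $G_1=\max_{\Bs}G$ and $G_2=\max_{\Bs_2}G$.
By (\ref{eq:good}), it remains to show that $\hat B_1$ or $\hat B_2$ has gain at least $G_1-C\eps$.

\emph{The dichotomy.}
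We have $G(B)=P\varphi_B$ for $\varphi_B=\one\{X\in B\}(2\cdot\one\{g\ne Y\}-1)$.
Also $P|\varphi_B|=P(B)$ and $P|\varphi_B-\varphi_{B'}|=P(B\sd B')$.
Since $\log|\Bs_2|\lesssim K\lambda$, (F1) gives
\begin{equation}\label{eq:rough}
\max_{B\in\Bs_2}|G_n(B)-G(B)|\le\eta:=C_3\eps\sqrt\lambda,
\end{equation}
where we take $C_3\ge C_2$. Note that $\Bs\subseteq\Bs_2$.
If $G_2\ge G_1+2\eta$, then $G(\hat B_2)\ge G_1$ and we are done.

Suppose instead that $G_2<G_1+2\eta$, and let
\[
\Ns=\{B\in\Bs:G(B)\ge G_1-2\eta\}.
\]
Neither this case distinction nor $\Ns$ depends on the block used in C5.
For $B,B'\in\Ns$,
\[
P(B\setminus B')-2\mu(B\setminus B')=G(B\cap B')-G(B)\le4\eta.
\]
Exchanging $B$ and $B'$ and adding gives
\begin{equation}\label{eq:transfer}
P(B\sd B')\le2\mu(B\sd B')+8\eta.
\end{equation}

We claim that for $0<x\le r$, every subset of $\Ns$ that is $x$-separated under $P$ has log-cardinality $\lesssim K\log(er/x)$.
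If $x\ge24\eta$, replace each of its members by the set of $\As$ given in (\ref{eq:kept}).
By (\ref{eq:transfer}), these sets have pairwise $\mu$-distances at least $x/2-6\eta\ge x/4$.
Since $\mu(\Xs)=L(g)\le\tau$, (F2) bounds the log-cardinality by
\[
CV\log(4e\tau/x)\lesssim V\log(e\tau/r)+V\log(er/x)\lesssim K\log(er/x).
\]
If $x<24\eta$, then $r/x\ge cq/\sqrt\lambda\ge c\sqrt q$.
Hence $\lambda\lesssim\log(er/x)$, and the claim follows from $\log|\Bs|\lesssim K\lambda$.

A maximal separated subset is a net, and $\lambda\le\log(enr/K)$.
So Lemma~\ref{lem:chain} gives $\max_{\Ns}|G_n-G|\lesssim\eps$.
The set $\Ns$ contains a maximizer of $G$ over $\Bs$, and by (\ref{eq:rough}) it contains $\hat B_1$.
Therefore $G(\hat B_1)\ge G_1-C\eps$.
\end{proof}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove the bound for eleven blocks of size $n$, with failure probability $C\delta$, when $\kappa\le1$.
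Indeed, replacing $n$ by $\lfloor n/11\rfloor$ and $\delta$ by $\delta/C$ changes $\Psi$ by a constant factor, and the theorem is trivial when $n\lesssim V+\ell$.
It also suffices to treat one fixed $f\in\Fs$, because the infimum is not random and is attained to within $\kappa$.

By the guarantee of \textsc{Fit} and (F1),
\begin{equation}\label{eq:tau}
L(g_0)+\kappa\le\hat\tau\lesssim L(f)+\kappa .
\end{equation}
Hence $r_0\le\hat\tau\lesssim1$ and $r_0\lesssim\sqrt{L(f)\ell/n}+\kappa\le\Psi(\rho(f),L(f))$.

\emph{Counting candidates.}
A cut's labeling of a sample is determined by its numbers of mistakes in the two classes.
So $|\Ts_r|\le(Cm\hat\tau+1)^2\lesssim(\ell\hat\tau/r)^2$.
Summing over scales, at most $C(\ell\hat\tau/x)^2$ candidates have scale at least $x$.
Since $nr_0\ge\ell$ and $nr_0\ge\hat\tau/r_0$, the total number $N$ of candidates satisfies
\[
\log N+\ell\lesssim nr_0,\qquad \log N\lesssim\ell\log(en\hat\tau/\ell).
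\]
Thus (F1) applies in M6 with $u\lesssim r_0$, and every kept candidate has
\begin{equation}\label{eq:survive}
P(\hat g\ne T)\le C_4r,\qquad L(T)\le C_4\hat\tau.
\end{equation}

\emph{The final choice costs at most $Cr_0$.}
Let $\Phi$ consist of the loss functions of $g_0$ and of the kept classifiers. Their means are $\lesssim\hat\tau$.
Fix $0<x\le\hat\tau$.
At most $C(\ell\hat\tau/x)^2$ candidates have $C_4r>x/2$.
By (\ref{eq:survive}), every other kept classifier is within $x/2$ of a cut of risk at most $C_4\hat\tau$.
By (\ref{eq:nested}), those cuts embed isometrically in the square $[0,C_4\hat\tau]^2$ with the $\ell_1$ metric, so they have an $(x/2)$-net of size $\lesssim(\hat\tau/x)^2$.
Hence $\Phi$ has an $x$-net of log-cardinality $\lesssim\ell\log(e\hat\tau/x)$.
Apply Lemma~\ref{lem:chain} with $K=\ell$ and radius $\hat\tau$.
It shows that $L(\hat f)$ is within $C\sqrt{\hat\tau\ell/n}\le Cr_0$ of the smallest risk available in M7.
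If $L(f)\ge L(g_0)$, this finishes the proof.

\emph{A good candidate is kept.}
Now suppose $L(f)<L(g_0)$, so that $\rho(f)\le L(f)\le\hat\tau$.
Let $r$ be the smallest scale with $r\ge\rho(f)$. Then $r\le2\max\{\rho(f),r_0\}$.
Choose a cut $T^*$ with $P(f\ne T^*)\le2r$, and note that $L(T^*)\le3\hat\tau$.

Since $m\hat\tau\ge\ell$, (F1) shows that $T^*$ makes at most $Cm\hat\tau$ mistakes on the $m$ examples of M3.
So some $T\in\Ts_r$ agrees with $T^*$ on all of them.
Within each class, consider the intervals of $Z$ of mass $r$ immediately above and below the threshold of $T^*$, where they exist.
Each is missed by the $m$ examples with probability $(1-r)^m\le e^{-\ell}$.
If none is missed, then $T$ and $T^*$ differ on mass at most $r$ in each class.
Hence $P(f\ne T)\le4r$ and $L(T)\le5\hat\tau$.

For this $T$, \textsc{Fit} gives $P(g_T\ne T)\lesssim r+\kappa\lesssim r$.
So for large $C_1$ we have $P(f\ne g_T)\le C_1r$ and $L(g_T)\le C_1\hat\tau$.
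Lemma~\ref{lem:correct} yields a candidate $(\hat g,T,r)$ with $P(\hat g\ne T)\lesssim r$ and
\begin{equation}\label{eq:cand}
L(\hat g)-L(f)\lesssim\min\left\{r,\sqrt{\frac{rV\log(e\hat\tau/r)}{n}}\right\}+r_0,
\end{equation}
where we used $\sqrt{r\ell/n}\le r_0$.
By (F1), M6 keeps this candidate.

If $\rho(f)\le r_0$, the right side of (\ref{eq:cand}) is at most $3r_0$.
Otherwise $L(f)\ge\rho(f)>\kappa$, so $\hat\tau\lesssim L(f)$ by (\ref{eq:tau}), and $\rho(f)\le r\le2\rho(f)$.
In both cases the right side is $\lesssim\Psi(\rho(f),L(f))$.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=V-1$ and $\Xs=\{0,1,2,\dots\}\times(0,1)$. Write $X=(I,U)$, and call $\{I=i\}$ a cell. Take
\[
\Hs=\{h_A:|A|\le k\},\qquad h_A(i,u)=u+\one\{i\in A\}.
\]
Suppose $m\ge2$ points are shattered. Let $x_-$ and $x_+$ be two of them with the smallest and largest $u$.
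Any threshold of $h_A$ that labels $x_-$ by $1$ and $x_+$ by $0$ equals $\one\{i\in A\}$ on all $m$ points.
So the $m-1$ points other than $x_+$ lie in distinct cells, and one set $A$ contains all these cells.
Hence $m\le k+1=V$.

Below, $U$ is uniform. Unless stated otherwise, $I$ is independent of $U$, and unassigned mass goes to cell $0$ with $Y=0$.
We use Fano's inequality and the Bretagnolle--Huber inequality $Q(E)+Q'(E^c)\ge\frac12e^{-\mathrm{KL}(Q,Q')}$; see \cite[Chapter 2]{Tsybakov}.
For $\gamma\le1/2$, the divergence between the Bernoulli laws with means $(1\pm\gamma)/2$ is at most $4\gamma^2$.
We also use that
\begin{equation}\label{eq:markov}
\text{a variable in $[0,1]$ with mean at least $\tfrac14$ is at least $\tfrac18$ with probability at least $\tfrac17$.}
\end{equation}
When $A$ is drawn at random, averaging gives a fixed $A$ with the stated failure probability.
For part (i), it suffices to force each term of $\Psi$ separately.

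\emph{The first term.}
Assume $d>0$, and let $M=\lfloor4\tau/d\rfloor\ge\max\{4,e\tau/d\}$.
Take $k$ groups of $M$ cells, each cell of mass $d/(4k)$.
Let $A$ contain one cell from each group, chosen uniformly and independently. Put
\[
\gamma=\min\left\{\tfrac12,\sqrt{k\log M/(8nd)}\right\}.
\]
Let $Y$ have conditional mean $(1+\gamma)/2$ on the cells of $A$, and $(1-\gamma)/2$ on the other cells of the groups. Let $Z=U$.
Then $f=f_{h_A,1}$ is a Bayes classifier, $L(f)\le\tau$, and $L^{iso}(h_A)\le P(I\in A)=d/4$.

In each group, guess the cell whose indicator is nearest to $\hat f$ in $L_1$ on that group.
A wrong guess means that $\hat f\ne f$ on mass at least $d/(4k)$ in the group, which adds at least $\gamma d/(4k)$ to the excess risk.
Two choices of $A$ that differ in one group give sample laws with divergence at most $2nd\gamma^2/k\le\frac14\log M$.
Apply Fano's inequality conditionally on the other groups.
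Each guess is wrong with probability at least $1-\frac14-\log2/\log M\ge\frac14$.
By (\ref{eq:markov}), with probability at least $1/7$,
\begin{equation}\label{eq:fano}
L(\hat f)-L(f)\ge\frac{\gamma d}{32}\ge c\min\left\{d,\sqrt{\frac{dV\log(e\tau/d)}{n}}\right\}.
\end{equation}

\emph{The second term.}
Assume $n\tau\ge\ell$, since otherwise the third term is larger.
Let $I=0$, $Z=U$ and $\gamma=\sqrt{\ell/(32n\tau)}$.
Under $P_\pm$, let $Y=0$ when $U\le1-\tau$, and let $Y$ have conditional mean $(1\pm\gamma)/2$ otherwise.
In both cases $L^{iso}(h_\emptyset)=0$, and a threshold of $h_\emptyset$ is a Bayes classifier of risk at most $\tau$.
The two excess risks of any classifier sum to at least $\gamma\tau$.
The divergence between the sample laws is at most $4n\tau\gamma^2=\ell/8$.
So under one of $P_\pm$, the excess risk is at least $\gamma\tau/2$ with probability at least $\frac14e^{-\ell/8}>\delta$.

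\emph{The third term.}
Let $A$ be a uniformly random subset of a set of at most $k$ nonzero cells.
Put $Y=\one\{I\in A\}$ and $Z=h_A(X)=U+Y$, so that $L(f_{h_A,1})=L^{iso}(h_A)=0$.
Given that one of these cells is unsampled, $\hat f$ is wrong on at least half its mass with probability at least $1/2$.

First take $k$ cells of mass $1/(2n)$. Each is unsampled with probability at least $1/2$.
By (\ref{eq:markov}), $L(\hat f)\ge k/(32n)$ with probability at least $1/7$.
Next take one cell of mass $p=\frac18\min\{1,\ell/n\}$.
Then $L(\hat f)\ge p/2$ with probability at least $\frac12(1-p)^n\ge\frac12e^{-\ell/4}>\delta$.
This proves (i).

\emph{Part (ii).}
Use the first construction with $\tau=1/4$, but place all cells of the groups inside $\{U\le1/4\}$, with $I$ independent of $U$ on that event.
On $\{U>1/4\}$, let $I=0$ and let $Y$ be a fair coin. Keep $Z=U$.
Every $f_{h_A,s}$ with $1/4\le s\le1$ is now a Bayes classifier, and the proof of (\ref{eq:fano}) is unchanged.
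In the stated range of $d$, its right side is at least $c\sqrt{dV\log(e/d)/n}$.

Since $nd\ge C$ and $3/8\le P(Y=1)\le5/8$, Chernoff's bound gives, with probability at least $49/50$,
\[
L_n^{iso}(h_A)\le P_n(I\in A)\le d\le P_n(Y=1)\le P_n(U>1/4).
\]
As $s$ decreases from $1$ to $1/4$, the fraction $P_n(f_{h_A,s}=1)$ rises in steps of $1/n$ from $P_n(I\in A)$ to at least $P_n(U>1/4)$.
At some $s$ it equals $P_n(Y=1)$, which means $e_{0,n}=e_{1,n}$.
So $\hat\Fs_{d,1}$ contains a Bayes classifier.
This event and (\ref{eq:fano}) hold together with probability at least $1/7-1/50>1/10$.
\end{proof}

\end{document}
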